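\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{argmin}

\title[A short proof of the Tracking Theorem]
{A short proof of the variational theorems for inference from dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGoff and Nobel proved that when a trajectory of an ergodic system is fit by
trajectories of a compact topological system, the least average loss converges
almost surely to the least expected loss over joinings of the two systems. They
also identified the limit set of the resulting parameter estimates. We give
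short proofs of both theorems under the original hypotheses. The best almost
sure asymptotic lower bound on the average loss is a superlinear function of
the loss, and a linear functional supporting it yields an optimal joining. The
same observation, applied near a single parameter, gives convergence of the
estimates. Birkhoff's theorem is the only input from ergodic theory.
\end{abstract}

\maketitle

\section{Introduction}

Many statistical procedures for dependent data choose the model trajectory that
best fits the observations and then report a parameter attached to it. McGoff
and Nobel \cite{MN} call these two stages \emph{tracking} and
\emph{translation}, and they show that both are governed in the limit by a
minimization problem over joinings. Their theorems apply to maximum likelihood,
regression, identification from quantized data, and the fitting of dynamical
models \cite{MN,MN2}.

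This paper makes two contributions. The first is a simpler proof of their
variational formula for the limiting loss, the Tracking Theorem. The existing
approach obtains the limit from Kingman's subadditive ergodic theorem, forms
measures along nearly optimal trajectories, and extracts a joining by a
compactness theorem for measures. We replace all three steps by one application
of the Hahn--Banach theorem, followed by the Daniell--Stone representation of a
functional as an integral. The argument delivers the existence of the limit,
its value, and an optimal joining together. Discontinuous observed dynamics and
unbounded losses require no separate treatment.

The second contribution is a proof of the convergence of parameter estimates
from the same lemma. It uses neither the ergodic decomposition nor any
information about the structure of the set of optimal joinings.

The next two sections state the theorems, and Section \ref{Sect:Related}
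compares the proofs with earlier ones.

\section{The tracking stage}

The following are the \emph{standard assumptions} of \cite{MN}.
\begin{itemize}
\item The observed system $(\cY,T,\nu)$ is given by a Borel map $T$ of a Polish
space $\cY$ and a $T$-invariant, ergodic Borel probability measure $\nu$.
\item The reference system $(\cX,S)$ is given by a continuous map $S$ of a
non-empty compact metric space $(\cX,d)$.
\item The loss $\ell:\cX\times\cY\to\R$ is lower semicontinuous, and there is
a function $\ell^*\in L^1(\nu)$ with $|\ell(x,y)|\le\ell^*(y)$ for all $x,y$.
\end{itemize}
Write $R=S\times T$, and for $f:\cX\times\cY\to\R$ put
\[
A_nf(x,y)=\frac1n\sum_{k=0}^{n-1}f(S^kx,T^ky).
\]
Tracking the first $n$ observations means minimizing $A_n\ell(x,y)$ over $x$.

\begin{defn}
Let $\cJ(S:\nu)$ be the set of $R$-invariant Borel probability measures on
$\cX\times\cY$ with $\cY$-marginal $\nu$. These are the \emph{joinings}
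\cite{Furstenberg} of $\nu$ with the $S$-invariant measures on $\cX$. Put
\[
L(S:\nu)=\inf_{\lambda\in\cJ(S:\nu)}\int\ell\,d\lambda .
\]
\end{defn}

\begin{thm}[Tracking Theorem; {\cite[Theorem 2.3]{MN}}]\label{Thm:Tracking}
Suppose the standard assumptions hold. Then $L(S:\nu)$ is finite, some joining
attains it, and
\[
\lim_n\,\inf_{x\in\cX}A_n\ell(x,y)=L(S:\nu)
\qquad\text{for $\nu$-almost every $y$.}
\]
\end{thm}

The following companion result is an ingredient of the original proof of
Theorem \ref{Thm:Inference} below. We do not need it, but the method gives it
quickly.

\begin{thm}[Optimal joinings; {\cite[Theorem 2.5]{MN}}]\label{Thm:Structure}
Suppose the standard assumptions hold. The joinings that attain $L(S:\nu)$ form
a non-empty, convex, weakly compact set $\cJ_{\min}(S:\nu)$, whose extreme
points are exactly its $R$-ergodic elements.
\end{thm}

\section{Translation}

Add to the standard assumptions a compact metric space $(\Theta,\rho)$ and a
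continuous map $\varphi:\cX\to\Theta$ with $\varphi\circ S=\varphi$. The
restriction $S_\theta$ of $S$ to a non-empty fiber
$\cX_\theta=\varphi^{-1}\{\theta\}$ is again a reference system. For an empty
fiber set $L(S_\theta:\nu)=+\infty$. Define
\[
\Theta_{\min}=\argmin_{\theta\in\Theta}L(S_\theta:\nu).
\]

\begin{defn}
An \emph{optimal $\varphi$-estimation scheme} is a sequence
$\theta_n=\varphi\circ x_n$, with $x_n:\cY^n\to\cX$ measurable, for which the
states $\hat x_n=x_n(y,\dots,T^{n-1}y)$ satisfy
\begin{equation}\label{Eqn:Optimal}
\lim_nA_n\ell(\hat x_n,y)=\lim_n\,\inf_{x\in\cX}A_n\ell(x,y)
\qquad\text{for $\nu$-almost every $y$.}
\end{equation}
Its estimates are $\hat\theta_n=\varphi(\hat x_n)$.
\end{defn}

\begin{thm}[Limits of optimal estimates; {\cite[Theorem 3.2]{MN}}]
\label{Thm:Inference}
Suppose the standard assumptions hold. Then $\Theta_{\min}$ is a non-empty
compact set, and every optimal $\varphi$-estimation scheme satisfies
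$\rho(\hat\theta_n,\Theta_{\min})\to0$ almost surely. Each point of
$\Theta_{\min}$ is the almost sure limit of the estimates of some optimal
scheme.
\end{thm}

\section{Related work}\label{Sect:Related}

The proof of Theorem \ref{Thm:Tracking} in \cite{MN} uses Kingman's theorem,
generic points in Polish spaces, tightness of empirical measures, and the
Portmanteau theorem with a truncation estimate. It treats continuous $T$ first,
and then transfers the result to Borel $T$ through a sequence space. The proof
of Theorem \ref{Thm:Inference} there reuses the empirical measures, and adds
Theorem \ref{Thm:Structure}, the ergodic decomposition, the Krein--Milman
theorem, and two measurable selection theorems. Of these ingredients we keep
only one selection statement. It serves to exhibit a measurable scheme, and is
proved in Lemma \ref{Lemma:Selection}.

When $\cY$ is a point, Theorem \ref{Thm:Tracking} is a basic fact of ergodic
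optimization \cite{Jenkinson}. For random dynamical systems, related formulas
underlie the semiuniform ergodic theorems of Cao \cite{Cao} and of J\"ager and
Keller \cite[Lemma 2.6]{JK}. Cheng, Li, Tang and Zhang
\cite[Proposition 3.2]{CLTZ} give a recent, concise treatment. The results in
\cite{JK,CLTZ} allow skew products, but they are stated for invertible $T$ and
for functions continuous in $x$. Their proofs use Kingman's theorem, a
measurable choice of optimal or nearly optimal states, and compactness in the
narrow topology of random measures \cite{Crauel}. From this literature we take
the test functions that are continuous in $x$ and only measurable in $y$, and
the usual way of bounding the optimal average by applying Birkhoff's theorem to
an invariant measure.

Constructing measures with prescribed marginals by the Hahn--Banach theorem is
familiar from the work of Strassen \cite{Strassen}. On compact spaces, Lopes
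and Mengue \cite{LM} and Guo and McGoff \cite{GM} use duality to study
constrained invariant measures. Bi\'s, Carvalho, Mendes and Varandas
\cite{BCMV} derive variational principles for abstract pressure functions by
separation. The closest work in method is that of Yang, Chen and Zhou
\cite{YCZ}, who combine separation with the Daniell--Stone theorem to treat
random pressure functions over a locally compact base. Lemmas
\ref{Lemma:Representation} and \ref{Lemma:Joining} are variants of these known
arguments. What we add is the choice of the functional \eqref{Eqn:q} and its
localization to a fiber. Because this functional is defined through a pathwise
lower limit, separation yields almost sure convergence as well as a variational
formula.

The covering step in the proof of Theorem \ref{Thm:Inference} is Wald's
\cite{Wald}. The approximation \eqref{Eqn:Lipschitz}, Lemma
\ref{Lemma:Selection}, and the conditioning argument in the appendix are
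classical.

\subsection{Organization of the rest of the paper}

Section \ref{Sect:Background} states the textbook results that we use and fixes
notation. Section \ref{Sect:Tracking} proves Theorem \ref{Thm:Tracking},
Section \ref{Sect:Inference} proves Theorem \ref{Thm:Inference}, and Appendix
\ref{Sect:Structure} proves Theorem \ref{Thm:Structure}.

\section{Definitions and background}\label{Sect:Background}

\subsection{Three classical theorems}

A real function $q$ on a real vector space is \emph{superlinear} if
$q(f+g)\ge q(f)+q(g)$ and $q(tf)=tq(f)$ for $t\ge0$.

\medskip\noindent
\textbf{Hahn--Banach} \cite[Theorem 3.2]{Rudin}. \emph{If $q$ is superlinear
and $f_0$ is a vector, then there is a linear functional $\Lambda\ge q$ with
$\Lambda(f_0)=q(f_0)$.} (Extend $tf_0\mapsto tq(f_0)$, which dominates $q$ on
$\R f_0$ because $q(f_0)+q(-f_0)\le0$.)

\medskip\noindent
\textbf{Daniell--Stone} \cite[Theorem 4.5.2]{Dudley}. \emph{Let $\cF$ be a
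vector space of real functions on a set, containing the constants and closed
under pairwise maxima. Let $\Lambda$ be a positive linear functional on $\cF$
such that $\Lambda(f_j)\to0$ whenever $f_j\downarrow0$ pointwise. Then there is
a measure $\lambda$ on the $\sigma$-algebra generated by $\cF$ such that
$\cF\subseteq L^1(\lambda)$ and $\Lambda(f)=\int f\,d\lambda$ for all
$f\in\cF$.}

\medskip\noindent
\textbf{Birkhoff} \cite[Theorem 1.14]{Walters}. \emph{Under a
measure-preserving map of a probability space, the time averages of an
integrable function converge almost everywhere to an integrable function with
the same integral. The limit is constant if the map is ergodic.}

\subsection{Test functions}

Let $\cV$ be the vector space of all functions $f:\cX\times\cY\to\R$ that have
an \emph{envelope}, meaning a $\nu$-integrable $f^*:\cY\to[0,\infty]$ with
$|f(x,y)|\le f^*(y)$ for all $x,y$. Thus $\ell\in\cV$. Let $\cC\subseteq\cV$ be
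the subspace of functions that are continuous in $x$ for each $y$ and Borel in
$y$ for each $x$.

The space $\cC$ contains the bounded continuous functions, and it is closed
under pairwise maxima and under $f\mapsto f\circ R$. The last property is the
reason that continuity of $T$ is never needed. For $f\in\cC$, the functions
$\min_xf(x,\cdot)$ and $\max_xf(x,\cdot)$ are Borel, since $\cX$ is separable,
and so they are $\nu$-integrable. Also, $f$ is the pointwise limit of the Borel
functions $f(p_j(x),y)$, where $p_j:\cX\to\cX$ are finite-valued Borel maps
converging to the identity. Hence $\cC$ generates the Borel $\sigma$-algebra of
$\cX\times\cY$.

\subsection{Semicontinuous functions}\label{Sect:LSC}

Let $K$ and $Z$ be metric spaces, with $K$ compact and non-empty. If
$H:K\times Z\to\R$ is lower semicontinuous, then so is
$z\mapsto\min_{x\in K}H(x,z)$, because its sublevel sets are projections of
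closed sets along a compact factor. In particular, the functions
\begin{equation}\label{Eqn:Lipschitz}
\ell_j(x,y)=\min_{x'\in\cX}\bigl\{\ell(x',y)+j\,d(x,x')\bigr\},\qquad j\ge1,
\end{equation}
are Borel in $y$. They are $j$-Lipschitz in $x$ and lie between $-\ell^*$ and
$\ell$, so $\ell_j\in\cC$. For fixed $(x,y)$ the minimizers $x'$ tend to $x$ as
$j\to\infty$, since $\ell(\cdot,y)$ is bounded below. Lower semicontinuity then
gives $\ell_j\uparrow\ell$ pointwise.

\section{The Tracking Theorem}\label{Sect:Tracking}

We begin with the functional on which both proofs rest. For non-empty
$K\subseteq\cX$ and $f\in\cV$, let $q_K(f)$ be the largest constant such that
\begin{equation}\label{Eqn:q}
\liminf_n\,\inf_{x\in K}A_nf(x,y)\ \ge\ q_K(f)
\qquad\text{for all $y$ outside a $\nu$-null set.}
\end{equation}
The left side need not be measurable. By Birkhoff's theorem its absolute value
is at most $\int f^*d\nu$ almost everywhere. Since countable unions of null
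sets are null, the largest constant exists, and $|q_K(f)|\le\int f^*d\nu$.

\begin{defn}
A \emph{lower mean} is a superlinear function $q:\cV\to\R$ such that
\begin{enumerate}
\item[(i)] $q(f)\ge\int h\,d\nu$ whenever $h\in L^1(\nu)$ and
$f(x,y)\ge h(y)$ for all $x,y$;
\item[(ii)] $q(f-f\circ R)=0$ whenever $f$ is bounded.
\end{enumerate}
\end{defn}

Each $q_K$ is a lower mean. It inherits superlinearity from $\inf$ and
$\liminf$. Property (i) is Birkhoff's theorem for $h$, and (ii) holds because
$|A_n(f-f\circ R)|\le 2n^{-1}\sup|f|$. The next two lemmas turn a lower mean
into a joining.

\begin{lemma}\label{Lemma:Representation}
Let $\Lambda$ be a linear functional on $\cC$ such that
$\Lambda(f\circ R)=\Lambda(f)$ for bounded $f\in\cC$, and
\begin{equation}\label{Eqn:Bounds}
\int\min_xf(x,y)\,d\nu(y)\ \le\ \Lambda(f)\ \le\ \int\max_xf(x,y)\,d\nu(y)
\end{equation}
for all $f\in\cC$. Then $\Lambda$ is integration against some
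$\lambda\in\cJ(S:\nu)$.
\end{lemma}

\begin{proof}
By \eqref{Eqn:Bounds}, $\Lambda$ is positive. If $f_j\downarrow0$ in $\cC$,
then $\max_xf_j(x,y)\downarrow0$ for each $y$ by Dini's theorem, so
$\Lambda(f_j)\to0$ by \eqref{Eqn:Bounds} and dominated convergence. The
Daniell--Stone theorem therefore represents $\Lambda$ by a Borel measure
$\lambda$. Taking $f(x,y)=\mathbf 1_B(y)$ in \eqref{Eqn:Bounds} shows that the
$\cY$-marginal of $\lambda$ is $\nu$. The probability measures $\lambda$ and
$\lambda\circ R^{-1}$ agree on bounded continuous functions, so they are equal.
\end{proof}

\begin{lemma}\label{Lemma:Joining}
For every lower mean $q$ there is a joining $\lambda\in\cJ(S:\nu)$ with
\[
\int\ell\,d\lambda\le q(\ell)
\qquad\text{and}\qquad
\int f\,d\lambda\ge q(f)\quad\text{for all }f\in\cC .
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem there is a linear functional $\Lambda\ge q$ on
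$\cV$ with $\Lambda(\ell)=q(\ell)$. Properties (i) and (ii), applied to $f$ and
$-f$, show that its restriction to $\cC$ satisfies the hypotheses of Lemma
\ref{Lemma:Representation}. The resulting joining $\lambda$ has
$\int f\,d\lambda=\Lambda(f)\ge q(f)$ for $f\in\cC$. By (i) with $h=0$ we have
$\Lambda(\ell-\ell_j)\ge0$, so monotone convergence gives
\[
\int\ell\,d\lambda=\lim_j\int\ell_j\,d\lambda=\lim_j\Lambda(\ell_j)
\le\Lambda(\ell)=q(\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Tracking}]
Put $c=q_{\cX}(\ell)$ and $g_n(y)=\min_xA_n\ell(x,y)$. The function
\begin{equation}\label{Eqn:Hn}
H_n(x,y_0,\dots,y_{n-1})=\frac1n\sum_{k=0}^{n-1}\ell(S^kx,y_k)
\end{equation}
is lower semicontinuous, so $g_n(y)=\min_xH_n(x,y,\dots,T^{n-1}y)$ is Borel.

Let $\lambda\in\cJ(S:\nu)$. By \eqref{Eqn:q} and Birkhoff's theorem for
$(R,\lambda)$,
\begin{equation}\label{Eqn:Chain}
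c\ \le\ \liminf_ng_n(y)\ \le\ \limsup_ng_n(y)\ \le\ \lim_nA_n\ell(x,y)
\end{equation}
for $\lambda$-almost every $(x,y)$, and the right side has integral
$\int\ell\,d\lambda$. Thus $c\le\int\ell\,d\lambda$ for every joining.

Lemma \ref{Lemma:Joining}, applied to $q_{\cX}$, supplies a joining with
$\int\ell\,d\lambda\le c$. Hence $L(S:\nu)=c$ is finite and attained. For this
joining the two ends of \eqref{Eqn:Chain} have the same integral, so
$g_n(y)\to c$ for $\lambda$-almost every $(x,y)$. This is a Borel condition on
$y$ alone, and so it holds for $\nu$-almost every $y$.
\end{proof}

\section{General results for inference}\label{Sect:Inference}

Parameters with empty fibers are neither estimates nor minimizers. We may
therefore replace $\Theta$ by the compact set $\varphi(\cX)$ and assume that
$\varphi$ is onto. Write $L=L(S:\nu)$ and $L(\theta)=L(S_\theta:\nu)$. The
joinings for $S_\theta$ are the elements of $\cJ(S:\nu)$ carried by
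$\cX_\theta\times\cY$, so $L(\theta)\ge L$.

\begin{lemma}\label{Lemma:Local}
If $L(\theta)>L$, then $\theta$ has an open neighborhood $U$ such that
$q_{\varphi^{-1}U}(\ell)>L$.
\end{lemma}

\begin{proof}
Let $D(x)=\rho(\varphi(x),\theta)$, regarded as an element of $\cC$, and let
$K_j=\{x:D(x)<1/j\}$. For each $f\in\cV$ the sequence $q_{K_j}(f)$ is
non-decreasing and bounded. Its limit $q(f)$ defines a lower mean, since all
the defining properties pass to limits. As $A_nD=D$, we have
$q_{K_j}(-D)\ge-1/j$, and so $q(-D)\ge0$. The joining $\lambda$ given by Lemma
\ref{Lemma:Joining} thus has $\int D\,d\lambda\le0$, which means that it is
carried by $\cX_\theta\times\cY$. Consequently
\[
L<L(\theta)\le\int\ell\,d\lambda\le q(\ell)=\lim_jq_{K_j}(\ell).
\]
Take $U$ to be the open ball of radius $1/j$ about $\theta$, with $j$ large.
\end{proof}

The second lemma is standard (compare \cite[Proposition 7.33]{BS}). It is
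needed only for the last assertion of Theorem \ref{Thm:Inference}.

\begin{lemma}\label{Lemma:Selection}
For $K$, $Z$ and $H$ as in Section \ref{Sect:LSC}, there is a Borel map
$s:Z\to K$ such that $s(z)$ minimizes $H(\cdot,z)$ for every $z$.
\end{lemma}

\begin{proof}
Choose a continuous map $\pi$ from the Cantor set $C\subseteq[0,1]$ onto $K$,
and let $t(z)$ be the least minimizer of $t\mapsto H(\pi(t),z)$. For $r\ge0$,
we have $t(z)\le r$ exactly when the minima over $C\cap[0,r]$ and over $C$
agree. Both minima are lower semicontinuous in $z$, so $t$ is Borel. Set
$s=\pi\circ t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Inference}]
Let $\Theta_0=\{\theta:L(\theta)=L\}$. For each $\theta\notin\Theta_0$, Lemma
\ref{Lemma:Local} gives an open neighborhood $U_\theta$ such that
\begin{equation}\label{Eqn:Gap}
\liminf_n\,\inf_{x\in\varphi^{-1}U_\theta}A_n\ell(x,y)>L
\qquad\text{for $\nu$-almost every $y$.}
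\end{equation}
Theorem \ref{Thm:Tracking}, applied to $S_{\theta'}$, then shows that
$L(\theta')>L$ for each $\theta'\in U_\theta$. So $\Theta_0$ is closed, and
hence compact.

Let $\hat x_n=\hat x_n(y)$ be any states satisfying \eqref{Eqn:Optimal}, that
is, $A_n\ell(\hat x_n,y)\to L$ almost surely. Measurability plays no role in
this step, and exact minimizers provide an example. By \eqref{Eqn:Gap}, for
each $\theta\notin\Theta_0$ the sequence $\varphi(\hat x_n)$ almost surely
visits $U_\theta$ only finitely often. Passing to a finite subcover, the same
is true of each compact set $F\subseteq\Theta\setminus\Theta_0$. It cannot be
true of $F=\Theta$, so $\Theta_0$ is non-empty and therefore equals
$\Theta_{\min}$. Taking $F=\{\theta:\rho(\theta,\Theta_0)\ge1/m\}$ for
$m=1,2,\dots$ gives $\rho(\varphi(\hat x_n),\Theta_{\min})\to0$ almost surely.

Finally, let $\theta\in\Theta_{\min}$. Lemma \ref{Lemma:Selection} gives Borel
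maps $x_n:\cY^n\to\cX_\theta$ that minimize \eqref{Eqn:Hn} over $\cX_\theta$.
By Theorem \ref{Thm:Tracking} for $S_\theta$, their average loss converges
almost surely to $L(\theta)=L$. Thus $\varphi\circ x_n\equiv\theta$ is an
optimal scheme.
\end{proof}

\appendix

\section{Structure of the set of optimal joinings}\label{Sect:Structure}

\begin{proof}[Proof of Theorem \ref{Thm:Structure}]
The set $\cJ_{\min}(S:\nu)$ is non-empty by Theorem \ref{Thm:Tracking}, and it
is convex by linearity of the integral.

Let $P$ be the set of functionals $\Lambda$ on $\cC$ that satisfy the
hypotheses of Lemma \ref{Lemma:Representation} and have
$\Lambda(\ell_j)\le L(S:\nu)$ for all $j$. In the topology of pointwise
convergence, $P$ is a closed subset of the product of the intervals in
\eqref{Eqn:Bounds}, so it is compact. By Lemma \ref{Lemma:Representation} and
monotone convergence, its elements are exactly the integrals against optimal
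joinings. Since $\cC$ contains the bounded continuous functions, the resulting
surjection $P\to\cJ_{\min}(S:\nu)$ is well defined and continuous for the weak
topology. This proves compactness.

Next, an invariant probability measure $\mu'$ that is absolutely continuous
with respect to an ergodic one $\mu$ must equal $\mu$. Indeed, the time
averages of $\mathbf 1_B$ have $\mu'$-integral $\mu'(B)$, and they converge
boundedly to $\mu(B)$ almost everywhere with respect to $\mu'$. It follows that
ergodic elements of $\cJ_{\min}(S:\nu)$ are extreme.

Conversely, suppose that $\lambda\in\cJ_{\min}(S:\nu)$ has an invariant set $E$
with $0<\lambda(E)<1$. The distinct measures $\lambda(\,\cdot\mid E)$ and
$\lambda(\,\cdot\mid E^c)$ are $R$-invariant. Their $\cY$-marginals are
$T$-invariant and absolutely continuous with respect to $\nu$, so both measures
lie in $\cJ(S:\nu)$. Their expected losses are at least $L(S:\nu)$ and have
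weighted average $L(S:\nu)$. Hence both are optimal, and $\lambda$ is not
extreme.
\end{proof}

\end{document}
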